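# Chamber Indices and Solution Sets of Weakly Homogeneous Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the finite-dimensional generalized variational inequality $\mathrm{GVI}(f,g,K)$, where the closed convex set $K$ and the continuous map $g$ are fixed and $f$ ranges over all weakly homogeneous maps with a given leading term. A theorem of Zheng, Huang and Bai yields a nonempty compact solution set when, besides some domain conditions, zero is the only solution of the recession problem and has nonzero index. We weaken the condition on the recession problem to a nonresonance condition, which holds exactly when all the solution sets are bounded. We also split the index among the connected components, called chambers, of $g^{-1}(\operatorname{ri}K)$. Our main theorem assumes nonresonance, and that $K$ has interior points or, more generally, that the equality constraints are regular. It states that the possible solution sets are exactly the compact feasible sets that can be approached by a path from every chamber of nonzero index. Under the same assumptions, this gives a necessary and sufficient condition for solvability of the whole class and the exact least number of solutions. That number can be arbitrarily large when the classical index is zero.

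**Keywords** Weakly homogeneous map · Generalized variational inequality · Degree theory · Multiple solutions · Copositivity

**Mathematics Subject Classification** 90C33 · 47H11 · 55M20

## 1 Introduction

Variational inequalities (VIs) are a standard model for constrained equilibria [4]. In the generalized variational inequality (GVI), introduced by Noor [13], the constraint is placed on an image $g(x)$ of the unknown. Degree theory has long been a principal source of existence theorems for this problem; see Pang and Yao [14].

For maps with a homogeneous leading term, the degree can often be computed from a recession problem. Gowda [6] did this for polynomial complementarity problems, and Gowda and Sossa [7] for weakly homogeneous VIs. Pham and Nguyen [15, Proposition 4.4] treated pairs of polynomial maps on the orthant. For weakly homogeneous GVIs (WHGVIs), Zheng, Huang and Bai proved the following theorem, whose notation is explained in Sect. 2.

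**Theorem 1.1** [19, Theorem 3.1] *Let $K$ be a nonempty closed convex subset of a closed convex cone $C$. Let $f:C\to H$ and $g:H\to H$ be weakly homogeneous of positive degrees, with $g^{-1}(C)\subseteq C$ and $g(x)-g^\infty(x)\in C$ for large $x$. Let $F$ and $F^\infty$ be continuous extensions of $f$ and $f^\infty$. If*
$$\mathrm{SOL}(f^\infty,g^\infty,K^\infty)=\{0\}\quad\text{and}\quad \operatorname{ind}\big((F^\infty,g^\infty)^{nat}_{K^\infty},0\big)\ne0,$$
*then $\mathrm{SOL}(f,g,K)$ is nonempty and compact, and $(F,g)^{nat}_K$ has nonzero degree on every bounded open set containing it.*

Related existence results for polynomial data appear in [10,20], and Karamardian-type and uniqueness theorems for WHGVIs in [1]. Nonzero recession solutions are allowed in [12] and [19, Theorems 3.7 and 3.10]. Those results impose conditions on the lower-order terms of $f$, and they are not subsumed by ours.

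Theorem 1.1 attaches one integer to the whole problem. The feasible set of a GVI, unlike that of a VI, may have several pieces. Their contributions to this integer can cancel even though each piece contains a solution. We keep these contributions apart and show that, for regular constraints, they determine all possible solution sets. Fix $g$, $K$ and the leading term $h$ of $f$. Our results are as follows.

(I) Under a nonresonance condition on $h$, we assign an index to each relatively open and closed part of $g^{-1}(\operatorname{ri}K)$. A nonzero index forces a solution in the closure of that part (Theorem 3.1). Here $g$ need only be continuous. Theorem 1.1 follows without its auxiliary conditions on $C$ (Theorem 3.2 and Remark 3.1).

(II) Suppose that $h$ is nonresonant on the feasible set and that $(g,K)$ is regular, as it always is when $\operatorname{int}K\neq\emptyset$. Our main result, Theorem 3.3, describes all sets that occur as $\mathrm{SOL}(f,g,K)$ with $f^\infty=h$. It gives the exact least number of solutions (Corollary 3.1). Theorem 3.4 adds a necessary and sufficient condition for all these solution sets to be nonempty and compact.

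(III) When the recession problem has only the zero solution, we compute the indices in two cases. If $\operatorname{int}K^\infty\ne\emptyset$, they are sums of integers determined by the recession problem (Theorem 3.2). If $h$ is copositive with respect to $g^\infty$ and $g^\infty$ vanishes only at zero, they are degrees of $g$ (Theorem 3.5). We then find the least number of solutions for a family of semidefinite problems whose classical index is zero.

Several ideas are borrowed. The scaling arguments follow [7,19], and the selection argument is Browder's [3]. Splitting an index into essential classes and attaining the resulting lower bound is the scheme of Nielsen and Wecken [9]. Schirmer [17] and Soderlund [18] studied the analogous realization problem for fixed point sets. Zeros are removed by Hopf's extension theorem [8].

Section 2 fixes notation and proves two auxiliary lemmas. Sections 3.1, 3.2 and 3.3 treat the localized index, the description of the solution sets and the copositive case. Section 4 concludes.

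## 2 Preliminaries

Let $H\neq\{0\}$ be a finite-dimensional real Hilbert space, $C\subseteq H$ a closed convex cone, and $K\subseteq H$ a nonempty closed convex set. We write $\operatorname{ri}K$, $K^\infty$, $\Pi_K$ and $N_K(z)$ for the relative interior of $K$, its recession cone, the projection onto $K$, and the normal cone at $z\in K$. We fix $c\in\operatorname{ri}K$ and put $L:=\operatorname{span}(K-c)$ and $k:=\dim L$.

By [16, Sect. 8], $\operatorname{ri}K+K^\infty\subseteq\operatorname{ri}K$, and $K^\infty$ contains every limit of $z_j/t_j$ with $z_j\in K$ and $t_j\to\infty$. "For large $x$" means "for all $x$ outside a bounded set". The distance to the empty set is $+\infty$.

Let $h:C\to H$ be continuous and positively homogeneous of degree $\delta>0$. The maps in
$$\mathcal F(h):=\{f:C\to H \text{ continuous}:\ f(x)-h(x)=o(\|x\|^\delta)\text{ as }\|x\|\to\infty\}$$
are called *weakly homogeneous* of degree $\delta$, with leading term $f^\infty=h$.

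Throughout, $g:H\to H$ is continuous,
$$D:=g^{-1}(K),\qquad M:=g^{-1}(\operatorname{ri}K),$$
and $D\subseteq C$. The set $D$ is closed, and $M$ is relatively open in $D$. The problem $\mathrm{GVI}(f,g,K)$ asks for $x\in D$ with
$$\langle f(x),z-g(x)\rangle\ge0\quad\forall z\in K,$$
that is, with $-f(x)\in N_K(g(x))$. Its solution set $\mathrm{SOL}(f,g,K)$ is closed. For any continuous extension $F:H\to H$ of $f$, it is the zero set of the natural map $(F,g)^{nat}_K:=g-\Pi_K(g-F)$ [19, Lemma 2.2].

We use the Brouwer degree [11] in the following form. Let $\phi:H\to H$ be continuous, and let $W\subseteq H$ be such that $W\cap\phi^{-1}(0)$ is compact and relatively open in $\phi^{-1}(0)$. Put
$$\deg(\phi;W):=\deg(\phi,\Omega,0),$$
where $\Omega$ is any bounded open neighborhood of $W\cap\phi^{-1}(0)$ whose closure contains no other zero. In particular, $\operatorname{ind}(\phi,0)=\deg(\phi;\{0\})$ when $0$ is an isolated zero. The number $\deg(\phi;W)$ is additive in $W$ and vanishes if $W$ contains no zero. It is constant along a homotopy $\phi_t$ whenever $\{(x,t)\in W\times[0,1]:\phi_t(x)=0\}$ is compact and relatively open in the zero set of the homotopy.

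**Lemma 2.1** *Let $A\subseteq D$ be closed, and let $v:A\to H$ and $\eta:A\to[0,\infty)$ be continuous. Then $\operatorname{dist}(-v(x),N_K(g(x)))>\eta(x)$ for all $x\in A$ if and only if there is a continuous $y:H\to\operatorname{ri}K$ with*
$$\langle v(x),g(x)-y(x)\rangle>\eta(x)\|g(x)-y(x)\|\quad\forall x\in A.\tag{1}$$

*Proof* The polar of $N_K(g(x))$ is the closed cone $T$ generated by $K-g(x)$. By Moreau's decomposition,
$$\operatorname{dist}(-v(x),N_K(g(x)))=\max\{\langle -v(x),\tau\rangle:\tau\in T,\ \|\tau\|\le1\}.$$
Since $\operatorname{ri}K$ is dense in $K$, this number exceeds $\eta(x)$ exactly when some $z\in\operatorname{ri}K$ satisfies $\langle v(x),g(x)-z\rangle>\eta(x)\|g(x)-z\|$. This proves the "if" part.

Conversely, choose such a point $z_a$ for each $a\in A$. It satisfies the same inequality for all $x\in A$ in an open neighborhood $O_a$ of $a$. Assign $z_a$ to $O_a$ and $c$ to $H\setminus A$, and average these points by a locally finite partition of unity subordinate to this cover of $H$. For fixed $x\in A$ the admissible points $z$ form a convex set, so the average $y$ satisfies (1). □

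Hopf's extension theorem [8, Chap. 5, Sect. 1] states the following. If $N$ is a compact connected oriented smooth $k$-manifold with nonempty boundary and $k\ge2$, then a continuous map $\partial N\to S^{k-1}$ extends to a continuous map $N\to S^{k-1}$ if and only if its degree is zero. We need a standard consequence.

**Lemma 2.2** *Let $W$ be a connected oriented smooth $k$-manifold without boundary, $k\ge1$, and let $p\in W$. Let $d:W\to\mathbb R^k$ be continuous with compact zero set. Then $d$ can be changed on a compact subset of $W$ into a continuous map with no zero in $W\setminus\{p\}$. If the degree of $d$ at $0$ is zero, the new map can be chosen without zeros.*

*Proof* If $W$ is compact, take a nonzero constant.

If $W$ is noncompact and $k=1$, identify $W$ with $\mathbb R$ and choose an interval $(a,b)$ containing $p$ and all zeros. When $d(a)d(b)>0$, which is the case of degree zero, interpolate linearly on $[a,b]$. Otherwise interpolate linearly on $[a,p]$ and $[p,b]$, with value $0$ at $p$.

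If $W$ is noncompact and $k\ge2$, choose a compact connected $k$-dimensional submanifold $N$ with boundary whose interior contains $p$ and all zeros. The degree $e$ of $d$ is that of $d/\|d\|$ on $\partial N$. If $e=0$, extend $d/\|d\|$ from $\partial N$ to $N$ by Hopf's theorem, and multiply by a positive continuous extension of $\|d\|$ from $\partial N$.

If $e\ne0$, remove from $N$ a small open coordinate ball $B$ centered at $p$, and prescribe a map $\sigma:\partial B\to S^{k-1}$ of degree $e$. The manifold $N\setminus B$ is connected and its total boundary degree is zero. So the boundary values extend to it without zeros, as before. On $B$, use the map $tu\mapsto t\sigma(u)$, where $u\in\partial B$ and $0\le t<1$. □

## 3 Solution Sets of WHGVIs

The data $h$, $g$, $K$ and $C$ are as in Sect. 2. Weak homogeneity of $g$ is assumed only where stated.

### 3.1 A Localized Degree-Theoretic Result

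**Definition 3.1** Let $A\subseteq D$ be closed. We call $h$ *nonresonant on $A$* if, for some $\varepsilon>0$,
$$\operatorname{dist}(-h(x),N_K(g(x)))>\varepsilon\|x\|^\delta\quad\text{for large }x\in A.$$
A *guide on $A$* is a continuous map $y:H\to\operatorname{ri}K$ such that, for some $\varepsilon>0$,
$$\langle h(x),g(x)-y(x)\rangle>\varepsilon\|x\|^\delta\|g(x)-y(x)\|\quad\text{for large }x\in A.$$

By Lemma 2.1, a guide on $A$ exists if and only if $h$ is nonresonant on $A$. For every $f\in\mathcal F(h)$, a guide on $A$ satisfies
$$\langle f(x),g(x)-y(x)\rangle>0\quad\text{for large }x\in A.\tag{2}$$
A point at which the inequality in (2) holds is neither a solution of $\mathrm{GVI}(f,g,K)$ nor a zero of $g-y$.

A *chamber* is a connected component of $M$. A *block* is a relatively open and closed subset of $M$. Thus $M$ is a block, and every chamber is a block if $\operatorname{int}K\ne\emptyset$.

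**Lemma 3.1** *Let $U$ be a block and $f\in\mathcal F(h)$. If two continuous maps $y_0,y_1:H\to\operatorname{ri}K$ satisfy (2) with $A=\operatorname{cl}U$, then $\deg(g-y_0;U)$ and $\deg(g-y_1;U)$ are defined and equal.*

*Proof* The zero set of the homotopy $g-(1-t)y_0-ty_1$ is closed in $H\times[0,1]$. It lies in $M\times[0,1]$, because $\operatorname{ri}K$ is convex. Its part over $U$ is therefore relatively open and closed. By (2) this part is bounded, hence compact, and homotopy invariance applies. □

**Definition 3.2** Let $U$ be a block such that $h$ is nonresonant on $\operatorname{cl}U$. Its *index* is
$$i(U):=\deg(g-y;U),$$
where $y$ is a guide on $\operatorname{cl}U$. The block is *essential* if $i(U)\ne0$.

By Lemma 3.1, $i(U)$ does not depend on the guide. It can even be computed from any continuous $y:H\to\operatorname{ri}K$ that satisfies (2) on $\operatorname{cl}U$ for a single $f\in\mathcal F(h)$.

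**Theorem 3.1**

(i) *Let $U$ be a block such that $h$ is nonresonant on $\operatorname{cl}U$ and $i(U)\ne0$. Then $\mathrm{SOL}(f,g,K)\cap\operatorname{cl}U$ is nonempty and compact for every $f\in\mathcal F(h)$.*

(ii) *$\mathrm{SOL}(f,g,K)$ is bounded for every $f\in\mathcal F(h)$ if and only if $h$ is nonresonant on $D$.*

(iii) *If $h$ is nonresonant on $D$, then $\deg((F,g)^{nat}_K,\Omega,0)=i(M)$ for every $f\in\mathcal F(h)$, every continuous extension $F$ of $f$, and every bounded open $\Omega\supseteq\mathrm{SOL}(f,g,K)$.*

*Proof* (i) The set is closed, and it is bounded by (2). Suppose that it is empty. Lemma 2.1 with $v=f$ and $\eta=0$ gives $y$ with $\langle f,g-y\rangle>0$ on all of $\operatorname{cl}U$. Then $g-y$ has no zero in $U$, so $i(U)=\deg(g-y;U)=0$, a contradiction.

(ii) Sufficiency follows from (2). If $h$ is not nonresonant on $D$, there are $x_j\in D$ and $r_j\in H$ with
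$$\|x_{j+1}\|\ge\|x_j\|+3,\qquad \|r_j\|\le\|x_j\|^\delta/j,\qquad -h(x_j)-r_j\in N_K(g(x_j)).$$
The map $f(x):=h(x)+\sum_j\max\{0,1-\|x-x_j\|\}\,r_j$ belongs to $\mathcal F(h)$, and every $x_j$ solves $\mathrm{GVI}(f,g,K)$.

(iii) Let $y$ be a guide on $D$, and consider
$$\phi_t:=g-(1-t)\Pi_K(g-F)-ty,\qquad 0\le t\le1.$$
All its zeros lie in $D$, since $K$ is convex. For $x\in D$, the projection inequality gives $\langle f(x),\phi_0(x)\rangle\ge\|\phi_0(x)\|^2$, and $\phi_0(x)\neq0$ for large $x$ by (ii). Together with (2), this gives $\langle f(x),\phi_t(x)\rangle>0$ for large $x\in D$ and all $t$. Hence the zeros are uniformly bounded, and $\deg(\phi_0;H)=\deg(g-y;H)=i(M)$. □

We now relate the indices to the recession problem. Suppose that $g$ is weakly homogeneous. When $\operatorname{int}K^\infty\ne\emptyset$, we call the components of $(g^\infty)^{-1}(\operatorname{int}K^\infty)$ *sectors*. They are the chambers of the data $(h,g^\infty,K^\infty)$, and we denote their indices by $i^\infty(V)$.

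**Theorem 3.2** *Let $g$ be weakly homogeneous of degree $\gamma>0$. Suppose that $D_0:=(g^\infty)^{-1}(K^\infty)\subseteq C$ and $\mathrm{SOL}(h,g^\infty,K^\infty)=\{0\}$.*

(i) *The map $h$ is nonresonant on $D$, and for every continuous extension $F^\infty$ of $h$,*
$$i(M)=\operatorname{ind}\big((F^\infty,g^\infty)^{nat}_{K^\infty},0\big).$$

(ii) *Suppose also that $\operatorname{int}K^\infty\ne\emptyset$. For each sector $V$ there is a unique chamber $U(V)$ such that every $u\in V$ satisfies $\lambda u\in U(V)$ for all sufficiently large $\lambda$. Only finitely many $i^\infty(V)$ are nonzero, and every chamber $U$ satisfies*
$$i(U)=\sum_{V:\,U(V)=U}i^\infty(V).\tag{3}$$

*Proof* (i) Apply Lemma 2.1 to $(g^\infty,K^\infty)$ with $v=h$, $\eta=0$ and $A=\{u\in D_0:\|u\|=1\}$. Restrict the resulting map to the unit sphere and extend it homogeneously with degree $\gamma$. This gives a continuous $w:H\to K^\infty$ with
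$$\langle h(u),g^\infty(u)-w(u)\rangle>0\quad\forall u\in D_0\setminus\{0\}.\tag{4}$$

We claim that $a+w$ is a guide on $D$ for every $a\in\operatorname{ri}K$. Its values lie in $\operatorname{ri}K$. If the claim fails, there are $x_j\in D$ with $\|x_j\|\to\infty$, $x_j/\|x_j\|\to u$ and
$$\langle h(x_j),g(x_j)-a-w(x_j)\rangle\le j^{-1}\|x_j\|^\delta\|g(x_j)-a-w(x_j)\|.$$
Since $g(x_j)/\|x_j\|^\gamma\to g^\infty(u)$, we have $u\in D_0$. Dividing by $\|x_j\|^{\delta+\gamma}$ and passing to the limit contradicts (4). This proves the claim, and hence nonresonance.

A zero of $g^\infty-w$ lies in $D_0$, so it equals $0$ by (4). Thus
$$\|g^\infty(x)-w(x)\|\ge\beta\|x\|^\gamma\quad\forall x\in H\tag{5}$$
for some $\beta>0$. The linear homotopy from $g-c-w$ to $g^\infty-w$ therefore has bounded zero set, and $i(M)=\operatorname{ind}(g^\infty-w,0)$.

The data $(h,g^\infty,K^\infty)$ satisfy the same hypotheses with the same $w$. So they are nonresonant too, and their total index is also $\operatorname{ind}(g^\infty-w,0)$. Theorem 3.1(iii), applied to these data, identifies it with the index of their natural map.

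(ii) Let $B$ be a nonempty compact connected subset of a sector $V$. As $\lambda\to\infty$, we have $\lambda^{-\gamma}(g(\lambda x)-c)\to g^\infty(x)$ uniformly on $B$. Hence there is $\lambda_0$ such that $g(\lambda B)\subseteq c+K^\infty\subseteq\operatorname{int}K$ for $\lambda\ge\lambda_0$. The connected set $\bigcup_{\lambda\ge\lambda_0}\lambda B$ lies in one chamber. Any two such sets $B$ are contained in a third, so this chamber depends only on $V$. It is $U(V)$.

Fix $e\in\operatorname{int}K^\infty$ and put $\psi:=g^\infty-e-w$. By the claim, applied to the recession data, $i^\infty(V)=\deg(\psi;V)$. The zero set $Z$ of $\psi$ is compact and is covered by finitely many sectors $V_1,\dots,V_l$. All other sectors have index zero. Choose nonempty bounded connected open sets $\Omega_s$ with $Z\cap V_s\subseteq\Omega_s$ and $\operatorname{cl}\Omega_s\subseteq V_s$. By (5), there is $\alpha>0$ with
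$$\|\psi(x)\|\ge\alpha(1+\|x\|^\gamma)\quad\text{for }x\notin\Omega_1\cup\dots\cup\Omega_l.$$

By the claim, $y_\lambda:=c+\lambda^\gamma e+w$ is a guide on $D$ for each $\lambda>0$. Put $\psi_\lambda(x):=\lambda^{-\gamma}(g-y_\lambda)(\lambda x)$. There is a constant $b$ with $\|g(x)-g^\infty(x)-c\|\le\frac\alpha2\|x\|^\gamma+b$ on $H$, and therefore
$$\|\psi_\lambda(x)-\psi(x)\|\le\tfrac\alpha2\|x\|^\gamma+b\lambda^{-\gamma}.$$
For large $\lambda$, the linear homotopy from $\psi$ to $\psi_\lambda$ thus has all its zeros in $\bigcup_s\Omega_s$. After rescaling, all zeros of $g-y_\lambda$ lie in $\bigcup_s\lambda\Omega_s$, and $\deg(g-y_\lambda,\lambda\Omega_s,0)=i^\infty(V_s)$. Since $\lambda\Omega_s\subseteq U(V_s)$ for large $\lambda$, additivity gives (3). □

**Remark 3.1** The hypotheses of Theorem 1.1 imply $D\subseteq C$ and $D_0\subseteq C$. The first inclusion is clear. For the second, if $0\ne u\in D_0$, then $g(\lambda u)\in K^\infty+C\subseteq C$ for large $\lambda$, so $u\in C$. Hence Theorem 1.1 follows from Theorem 3.2(i) and Theorem 3.1 with $U=M$. The only domain conditions that remain are these two inclusions, which are needed to state the problem and its recession problem.

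In the next example the recession problem has nonzero solutions and the natural map has degree zero.

**Example 3.1** Let $C=H=\mathbb R^n$ with $n\ge2$, $K=\mathbb R^n_+$, $g_j(x)=x_j^{2j}-1$ and $h_j(x)=x_j^2$. Then $g^\infty(x)=(0,\dots,0,x_n^{2n})$, and every $x$ with $x_n=0$ solves the recession problem.

For large $x\in D$, choose $j$ with $|x_j|$ maximal. Then $g_j(x)>0$, so every vector in $N_K(g(x))$ has $j$th component zero. Thus $\operatorname{dist}(-h(x),N_K(g(x)))\ge\|x\|^2/n$, and $h$ is nonresonant on $D$.

There are $2^n$ chambers, given by the sign choices in $\pm x_j>1$, and their closures are disjoint. The constant map $y=(1,\dots,1)$ satisfies (2) for $f=h$. In each chamber $g-y$ has exactly one zero, with Jacobian sign $\prod_j\operatorname{sign}x_j$. So every chamber is essential, while $i(M)=0$. By Theorem 3.1, for every $f\in\mathcal F(h)$ the solution set is compact and has at least $2^n$ points.

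### 3.2 A Description of All Solution Sets

The equality constraints contained in the condition $g(x)\in K$ are $q(x)=0$, where $q:=\Pi_{L^\perp}(g-c)$.

**Definition 3.3** The pair $(g,K)$ is *regular* if $q$ is $C^\infty$ near $M$ and its derivative $q'(x)$ maps $H$ onto $L^\perp$ for each $x\in M$. A set $S\subseteq H$ is *accessible* from a chamber $U$ if there is a continuous path $\xi:[0,\infty)\to U$ with $\operatorname{dist}(\xi(t),S)\to0$ as $t\to\infty$.

If $\operatorname{int}K\ne\emptyset$, then $L^\perp=\{0\}$, so $(g,K)$ is regular for every continuous $g$. For a regular pair, $M$ is a smooth $k$-manifold that is relatively open in $q^{-1}(0)$. Each chamber is then a block, and it is relatively open in both $q^{-1}(0)$ and $D$.

**Theorem 3.3** *Let $(g,K)$ be regular and let $h$ be nonresonant on $D$. Then only finitely many chambers are essential, and their indices add up to $i(M)$. For a possibly empty set $S\subseteq H$, the following are equivalent:*

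(a) *$S=\mathrm{SOL}(f,g,K)$ for some $f\in\mathcal F(h)$;*

(b) *$S=\mathrm{SOL}(f,g,K)$ for some continuous $f:C\to H$ that equals $h$ outside a bounded set;*

(c) *$S$ is a compact subset of $D$ and is accessible from every essential chamber.*

The proof uses two lemmas. The first expresses the index as a degree on the chamber itself, and is trivial when $\operatorname{int}K\ne\emptyset$.

**Lemma 3.2** *Let $(g,K)$ be regular with $k\ge1$, and let $y$ be a guide on $D$. Each chamber $U$ can be oriented so that $i(U)$ is the degree at $0$ of the restriction $(g-y)|_U:U\to L$.*

*Proof* Write $g-y=\ell+q$, where $\ell:=\Pi_L(g-y)$. Orient $L$ and $L^\perp$, and give $H=L\oplus L^\perp$ the product orientation. Call a basis of $T_xU=\ker q'(x)$ positive if it becomes a positive basis of $H$ when followed by vectors that $q'(x)$ maps to a positive basis of $L^\perp$.

Choose a bounded open neighborhood $\Omega$ of the compact set $U\cap(g-y)^{-1}(0)$ such that $q$ is smooth near $\operatorname{cl}\Omega$ and $\operatorname{cl}\Omega\cap q^{-1}(0)\subseteq U$. By the theorems of Weierstrass and Sard, $\ell$ can be approximated uniformly on $\operatorname{cl}\Omega$ by a smooth $\tilde\ell:H\to L$ such that $0$ is a regular value of $\tilde\ell|_U$. A close enough approximation changes neither degree.

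The zeros of $\tilde\ell+q$ in $\Omega$ are the zeros of $\tilde\ell$ in $\Omega\cap U$. At each of them, the Jacobian of $\tilde\ell+q$ is block triangular in the bases above, and its determinant has the sign of the Jacobian determinant of $\tilde\ell|_U$. Summing the signs proves the lemma. □

The second lemma turns a vector field without zeros into a problem with a prescribed solution set. It does not need regularity.

**Lemma 3.3** *Let $y$ be a guide on $D$ and let $S\subseteq D$ be compact. Let $d:D\setminus S\to L\setminus\{0\}$ be continuous, with $d=g-y$ on $D\setminus(M\cup S)$ and also outside a bounded set. Then there is a continuous $f:C\to H$, equal to $h$ outside a bounded set, with $\mathrm{SOL}(f,g,K)=S$.*

*Proof* Choose an open ball $B\supseteq S$ such that $d=g-y$ and $\langle h,d\rangle>0$ on $D\setminus B$. Define $v=0$ on $S$ and
$$v(x):=\min\{1,\operatorname{dist}(x,S)\}\,\frac{d(x)}{\|d(x)\|},\qquad x\in D\setminus S.$$
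This map is continuous on $D$, and we extend it continuously to $H$ by Tietze's theorem. Let $\theta:H\to[0,1]$ be continuous with compact support and equal to $1$ on $B$. Put $f:=\theta v+(1-\theta)h$ on $C$.

Every point of $S$ is a solution, because $f$ vanishes there. Now let $x\in D\setminus S$. Then $\langle f(x),d(x)\rangle>0$. Moreover, $z:=g(x)-sd(x)\in K$ for some $s>0$. Indeed, if $x\in M$, any small $s$ works because $d(x)\in L$; if $x\notin M$, then $s=1$ gives $z=y(x)$. Since $\langle f(x),z-g(x)\rangle<0$, the point $x$ is not a solution. □

*Proof of Theorem 3.3* Let $y$ be a guide on $D$. The zero set of $g-y$ is a compact subset of $M$, so it meets only finitely many chambers. The first assertion follows by additivity.

If $k=0$, then $K=\{c\}$ and every solution set equals $D=M$. This set is bounded by nonresonance. By regularity it consists of nondegenerate zeros of $g-c$, each of which is a chamber of index $\pm1$. So (a), (b) and (c) all say that $S=D$. Assume from now on that $k\ge1$.

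Put $S_j:=\{x\in H:\operatorname{dist}(x,S)<1/j\}$. Then $S$ is accessible from $U$ if and only if there is a chain
$$W_1\supseteq W_2\supseteq\cdots,\qquad W_j\text{ a nonempty component of }U\cap S_j.\tag{6}$$
Indeed, given a path, let $W_j$ be the component containing a tail of it. Given a chain, each $W_j$ is a connected open subset of a manifold and hence is path connected. Choose a point in each $W_j$, join it to the next point inside $W_j$, and concatenate these paths.

The implication (b) ⇒ (a) is immediate.

(a) ⇒ (c). The set $S\subseteq D$ is compact by Theorem 3.1(ii). Let $U$ be an essential chamber. By Lemma 2.1 there are continuous maps $y_j:H\to\operatorname{ri}K$ with $\langle f,g-y_j\rangle>0$ on $D\setminus S_j$. By Lemma 3.1, $\deg(g-y_1;U)=i(U)\ne0$.

The zeros of the homotopy $g-(1-t)y_j-ty_{j+1}$ form a compact subset of $(M\cap S_j)\times[0,1]$. The components of $M\cap S_j$ are relatively open in $M$, so they divide this zero set into finitely many compact, relatively open parts. Consequently, each component $W$ of $U\cap S_j$ satisfies
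$$\deg(g-y_j;W)=\deg(g-y_{j+1};W)=\sum_{W'}\deg(g-y_{j+1};W'),\tag{7}$$
where $W'$ runs through the components of $U\cap S_{j+1}$ contained in $W$. By additivity, some component $W_1$ of $U\cap S_1$ has $\deg(g-y_1;W_1)\ne0$. Applying (7) repeatedly gives a chain (6) with $\deg(g-y_j;W_j)\ne0$ for all $j$. Hence $S$ is accessible from $U$.

(c) ⇒ (b). We modify the map $(g-y)|_D:D\to L$. Each modification takes place on a compact subset of a relatively open subset of $D$, so it preserves continuity on $D$.

First consider the finitely many chambers of index zero that contain zeros. By Lemmas 3.2 and 2.2, we can remove these zeros by changes on compact subsets of those chambers.

Next, for each essential chamber $U$, choose a chain (6), put $W_0:=U$, and pick $p_j\in W_{j+1}$ for $j\ge0$. We perform steps $j=0,1,2,\dots$, treating all essential chambers at each step. Before step $j$, the zeros in $U$ form a compact subset of $W_j$. By Lemma 2.2, a change on a compact subset of $W_j$ leaves no zero in $U$ except possibly $p_j$. Since $p_j\in W_{j+1}$, the process can continue.

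For $j\ge1$, step $j$ changes the map only inside $S_j$, and afterwards all zeros lie in $S_{j+1}$. Each point of $D\setminus S$ has a neighborhood that misses $S_j$ for all large $j$. On this neighborhood the maps eventually stop changing and have no zeros. They therefore converge to a continuous map $d:D\setminus S\to L\setminus\{0\}$. All changes occur in a bounded subset of $M$, so Lemma 3.3 gives (b). □

Let $\mu:=\min\{|\mathrm{SOL}(f,g,K)|:f\in\mathcal F(h)\}$ be the least number of solutions.

**Corollary 3.1** *Under the hypotheses of Theorem 3.3, $\mu$ is the least cardinality of a finite set $S\subseteq D$ such that every essential chamber contains a path converging to a point of $S$. In particular:*

(i) *if the essential chambers have pairwise disjoint closures, then $\mu$ is their number;*

(ii) *if $g$ and $K$ are semialgebraic, then $\mu$ is the least cardinality of a set that meets the closure of every essential chamber.*

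*Proof* Choosing one point in each essential chamber gives a finite set satisfying (c), so $\mu$ is finite. A path whose distance to a finite set tends to zero converges to one of its points. This proves the first assertion and (i). In case (ii) the chambers are semialgebraic. By the curve selection lemma [2, Sect. 2.5], each point in the closure of a chamber is the limit of a path in that chamber. □

The next theorem gives an exact condition for nonemptiness and compactness. Its condition (b) needs no regularity, and is a variant of the notion of a $0$-epi map [5].

**Theorem 3.4** *The following are equivalent:*

(a) *$\mathrm{SOL}(f,g,K)$ is nonempty and compact for every $f\in\mathcal F(h)$;*

(b) *$h$ is nonresonant on $D$ and, for some (equivalently, every) guide $y$ on $D$, each continuous $d:M\to L$ that equals $g-y$ outside a compact subset of $M$ has a zero.*

*If $(g,K)$ is regular, they are also equivalent to:*

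(c) *$h$ is nonresonant on $D$ and at least one chamber is essential.*

*Proof* By Theorem 3.1(ii), we may assume nonresonance on $D$. Fix any guide $y$ on $D$. If some $d$ as in (b) has no zero, extend it by $g-y$ to $D$. The extension is continuous and has no zero, because all zeros of $g-y$ lie in $M$. Lemma 3.3 with $S=\emptyset$ shows that (a) fails.

Conversely, let $f\in\mathcal F(h)$ have no solution. By Lemma 2.1 there is a continuous $\tilde y:H\to\operatorname{ri}K$ with $\langle f,g-\tilde y\rangle>0$ on $D$. Let $Z$ be the set of $x$ such that $g(x)$ lies on the segment from $y(x)$ to $\tilde y(x)$. It is closed, contained in $M$, and bounded by (2).

Since $M$ is locally compact, there is a continuous $\theta:M\to[0,1]$ with compact support and $\theta=1$ on $Z$. Put $d:=g-(1-\theta)y-\theta\tilde y$ on $M$. A zero $x$ of $d$ would lie in $Z$ and so satisfy $g(x)=\tilde y(x)$, which is impossible. Thus the condition in (b) fails for $y$.

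For regular pairs, (a) ⇔ (c) follows from Theorem 3.3 with $S=\emptyset$. □

**Remark 3.2** Regularity cannot be omitted from Theorem 3.3 or from the equivalence with (c). For $H=\mathbb R$, $K=\{0\}$ and $g(x)=x^2$, the only chamber is $\{0\}$. It has index zero, yet $0$ is a solution for every $f$.

### 3.3 Copositivity Results

Following [19], we call $h$ *copositive with respect to $g^\infty$ on $K^\infty$* if $\langle h(u),g^\infty(u)\rangle\ge0$ for all $u\in D_0$.

**Theorem 3.5** *Assume the hypotheses stated at the beginning of Theorem 3.2. Suppose that $h$ is copositive with respect to $g^\infty$ on $K^\infty$, and that $g^\infty$ vanishes only at $0$. Then every block $U$ satisfies*
$$i(U)=\deg(g-c;U).\tag{8}$$
*If one of these degrees is nonzero, then $\mathrm{SOL}(f,g,K)$ is nonempty and compact for every $f\in\mathcal F(h)$. For regular $(g,K)$, the converse also holds.*

*Proof* Let $w$ be as in (4). Suppose that $g^\infty(u)=tw(u)$ with $\|u\|=1$ and $t\in[0,1]$. Then $t>0$ and $u\in D_0$, so
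$$\langle h(u),g^\infty(u)-w(u)\rangle=(1-1/t)\langle h(u),g^\infty(u)\rangle\le0,$$
contrary to (4). By compactness and homogeneity, $\|g^\infty(x)-tw(x)\|\ge\beta'\|x\|^\gamma$ for some $\beta'>0$ and all $x$ and $t\in[0,1]$.

The homotopy $g-c-tw$ therefore has compact zero set, and this set lies in $M\times[0,1]$. Since $c+w$ is a guide, homotopy invariance gives (8). The remaining assertions follow from Theorems 3.1 and 3.4. □

**Remark 3.3** (i) The Harker–Pang-type condition of [19, Theorem 3.2] implies copositivity. Indeed, suppose that $u\in D_0$ and $\langle h(u),g^\infty(u)\rangle<0$. For any fixed $z$, we then have $\langle h(\lambda u),g^\infty(\lambda u)-z\rangle<0$ for all large $\lambda$, which that condition forbids. If $g^\infty$ is injective, then $\deg(g-c;M)=\operatorname{ind}(g^\infty,0)=\pm1$. So Theorem 3.5, with Theorem 3.1(iii), contains [19, Theorems 3.2 and 3.8]. For polynomial complementarity problems, a nonzero total degree of one of the two leading terms was already used in [15, Proposition 4.6].

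(ii) If $D$ is bounded, the constant $c$ is a guide, and (8) holds for every continuous $g$. Every continuous map on $D$ then extends to a member of $\mathcal F(h)$. For regular $(g,K)$ with $D$ bounded, we obtain an exact Hartman–Stampacchia-type theorem: $\mathrm{GVI}(f,g,K)$ is solvable for all continuous $f$ if and only if $\deg(g-c;U)\ne0$ for some chamber $U$.

Our last example satisfies every hypothesis of Theorem 1.1 except the index condition.

**Example 3.2** Let $C=H$ be the space of real symmetric $m\times m$ matrices with the trace inner product, and let $K$ be the positive semidefinite cone. Let $g(X)=X^2-A$ with $A\in H$. Let $h$ satisfy $\langle h(X),X^2\rangle>0$ for $X\ne0$, for instance $h(X)=X^2$. The problem is
$$X^2\succeq A,\qquad f(X)\succeq0,\qquad\langle f(X),X^2-A\rangle=0.$$
With $\nu:=\dim\ker A$, we show that the index in Theorem 1.1 is always zero, whereas
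$$\mu=\begin{cases}0,&A\not\succeq0,\\[4pt] \left\lceil\dfrac{m+1}{\nu+1}\right\rceil,&A\succeq0,\ m\text{ odd},\\[10pt] \left\lceil\dfrac{m/2+1}{\lfloor\nu/2\rfloor+1}\right\rceil,&A\succeq0,\ m\text{ even}.\end{cases}\tag{9}$$

*Sector indices.* A recession solution satisfies $\langle h(X),X^2\rangle=0$, so it is zero. The sectors are the sets $V_r$ of nonsingular matrices with exactly $r$ negative eigenvalues, $0\le r\le m$. Fix $0<a_1<\dots<a_m$. By Theorem 3.5, applied to the recession data, $i^\infty(V_r)$ is the degree of $X\mapsto X^2$ on $V_r$ at $\operatorname{diag}(a_1^2,\dots,a_m^2)$.

A square root of this matrix commutes with it, so it has the form $\operatorname{diag}(\epsilon_1a_1,\dots,\epsilon_ma_m)$ with $\epsilon_j=\pm1$. The Jacobian determinant there is $\prod_{l\le j}(\epsilon_la_l+\epsilon_ja_j)$, which has sign $\prod_j\epsilon_j^{\,j}$. Hence
$$\sum_{r=0}^m i^\infty(V_r)\,t^r=\prod_{j=1}^m\big(1+(-1)^jt\big)=\begin{cases}(1-t)(1-t^2)^{(m-1)/2},&m\text{ odd},\\ (1-t^2)^{m/2},&m\text{ even}.\end{cases}$$
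Setting $t=1$ shows that the total index is zero. For odd $m$, all sector indices are nonzero. For even $m$, exactly those with even $r$ are nonzero.

Note that $M=\{X:X^2\succ A\}$ is stable under multiplication by scalars $\lambda\ge1$. Therefore $M\cap V_r\subseteq U(V_r)$.

*The case $A\not\succeq0$.* Choose a unit vector $v$ with $v^\top Av<0$. For $0\le r<m$, choose a symmetric $E$ with $r$ negative eigenvalues and $E^2=I-vv^\top$. A Schur complement shows that $\lambda E\in M$ for large $\lambda$. For small $s>0$, the matrices $\lambda E\pm svv^\top$ lie in the same chamber as $\lambda E$, and they belong to $V_r$ and $V_{r+1}$. Thus all $U(V_r)$ coincide. By (3), no chamber is essential, so $\mu=0$.

*The case $A\succeq0$.* Every matrix in $M$ is now nonsingular. So the chambers are $U_r=M\cap V_r$, and $i(U_r)=i^\infty(V_r)$.

Let $X\in D$ have $p$ negative eigenvalues and nullity $z$. Then $X\in\operatorname{cl}U_r$ if and only if $p\le r\le p+z$. Necessity follows from continuity of the eigenvalues. For sufficiency, take a symmetric $E$ with $r-p$ negative eigenvalues whose square is the orthogonal projection onto $\ker X$. Then $(1+s)X+sE\in U_r$ for all $s>0$.

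Since $X^2\succeq A\succeq0$, we have $\ker X\subseteq\ker A$, so $z\le\nu$. Moreover, $z=\nu$ occurs with every $p\in\{0,\dots,m-\nu\}$. To see this, take $X$ diagonal in an eigenbasis of $A$, with zeros on $\ker A$ and entries of large modulus elsewhere. By Corollary 3.1(ii), $\mu$ is the least number of runs of $\nu+1$ consecutive integers in $\{0,\dots,m\}$ that cover all $r$ with $i^\infty(V_r)\ne0$. This gives (9).

In particular, the problem is solvable for every $f\in\mathcal F(h)$ exactly when $A\succeq0$. The recession problem does not depend on $A$, so no condition on it alone can detect this.

## 4 Conclusions

We refined the degree-theoretic theorem of [19] by weakening its recession condition to nonresonance and by distributing its index over $g^{-1}(\operatorname{ri}K)$. For a nonresonant leading term and a regular pair $(g,K)$, the essential chambers determine all possible solution sets, and with them solvability and the least number of solutions.

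Two questions are left open. First, the maps constructed in Theorem 3.3 are only continuous, so our lower bounds hold for polynomial $f$ but need not be attained by polynomials. Second, for pairs that are not regular, Theorem 3.4(b) characterizes solvability, but we have no formula for the least number of solutions.
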